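# Elementary lower bounds for convex optimization with erroneous oracles

Claude

*Autonomous unpublished manuscript*

**Abstract**

Singer and Vondrák proved that small adversarial errors in a value oracle make convex minimization and concave maximization intractable. We give short, self-contained proofs of all four of their main results. Over the unit cube, a single product formula suffices. Over polytopes, a different hard instance removes concentration of measure altogether: we need only the fact that at most half of the coordinates of a nonnegative vector exceed twice their mean. This instance also improves the hardness of concave maximization from $n^{-1/2+\delta}$ to $n^{-1+\delta}$, which is optimal up to the $\delta$.

## 1 Introduction

Suppose that an algorithm must optimize a convex or concave function $f$, and that every value it sees has been slightly altered by an adversary. Singer and Vondrák [14] study two ways of limiting this adversary:

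- An **absolute** $\epsilon$-erroneous oracle for $f:[0,1]^n\to[0,1]$ is a function $\tilde f:[0,1]^n\to[0,1]$ with $|\tilde f(x)-f(x)|\le\epsilon$ for all $x$.
- A **relative** $\epsilon$-erroneous oracle for $f\ge 0$ is a function $\tilde f$ with $|\tilde f(x)-f(x)|\le\epsilon f(x)$ for all $x$.

In both models they show that good approximations require exponentially many queries.

**The original proofs.** The four main bounds of [14] hide a random set of prescribed size. Membership in such a set is not independent across coordinates, so the proofs import negative association and the corresponding Chernoff bounds from [4]. The proofs for polytopes also treat queries of small and large total mass separately. This leads to our question.

*How much probability do these lower bounds need?*

**Main Results.** Fix $\epsilon,\delta\in(0,1)$ and let $n$ be large. For each task below, every randomized algorithm with at most $e^{n^\delta}$ queries has an instance $f:[0,1]^n\to[0,1]$ on which it succeeds with probability at most $4e^{-n^\delta}$.

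- Minimizing a convex function (or maximizing a concave one) over $[0,1]^n$ with additive error below $\frac12-n^{-(1-\delta)/2}$, given an absolute $n^{-(1-\delta)/2}$-erroneous oracle (Theorem 3.1).
- Minimizing a convex function over a polytope within any finite factor, given a relative $\epsilon$-erroneous oracle (Theorem 4.1).
- Maximizing a concave function over a polytope within a factor better than $12n^{-1+\delta}/\epsilon$, given a relative $\epsilon$-erroneous oracle (Theorem 4.2).
- Maximizing a concave function over $[0,1]^n$ within a factor better than $\frac{1+\epsilon}2$, given a relative $\epsilon$-erroneous oracle (Theorem 3.2).

Each of these theorems implies the theorem with the same number in [14], and none of the proofs quotes an outside result.

The two settings are simplified to different degrees. On the cube the ingredients are standard: independent signs remove negative association, and their symmetry reduces both tails to one line. On polytopes the instance is, to our knowledge, new. It needs neither a Chernoff-type estimate nor a case analysis, and it gives a stronger bound.

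### 1.1 Related work

The closest work is [14]. We keep its strategy of answering with a fixed function whenever the error permits. This strategy is standard in submodular optimization [5, 16, 8], where Hassidim and Singer [6] prove an analogous $n^{-1/2+\delta}$ bound. Our instance on the cube is, in other coordinates, the case $k=2$ of the assignment instance in [14, Section 5], which is analyzed there by quoting a Chernoff bound. Our estimate for it is the classical exponential moment of a sum of random signs, a special case of Hoeffding's argument [7].

Lower bounds with adversarial error go back to Nemirovsky and Yudin [12]. Belloni et al. [1] achieve accuracy $\epsilon$ with polynomially many queries when the absolute error is $\epsilon/n$. Li and Risteski [9] determine the trade-off between error and accuracy for Lipschitz functions, up to logarithms. Recent work [13, 10] treats further function classes. These lower bounds hide a random Euclidean direction and rely on concentration on the sphere.

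Our instance for polytopes is built from $\min_{i\in H}x_i$, the concave extension of the valuation of a bidder who wants only the bundle $H$. Hiding bundles from value queries is a familiar idea in combinatorial auctions [2, 11]. Adding a known term to a hard function is also familiar: a constant is added in [14, Theorem 4.2], and a linear function in [15].

## 2 Preliminaries

**Algorithms.** A *$T$-query algorithm* may be adaptive and randomized. Whatever answers it receives, it queries at most $T$ points in the domain of $f$ and returns a feasible point $x_{\rm out}$. The queries themselves need not be feasible.

**Decoys.** Let $f$ be drawn at random from a finite family, and let $g$ be a fixed function, the *decoy*. Call $x$ *revealing* if $g(x)$ differs from $f(x)$ by more than the permitted error. Define $\tilde f=f$ at revealing points and $\tilde f=g$ elsewhere. By construction, $\tilde f$ is an erroneous oracle for $f$. Call a feasible point *good* if returning it counts as success on $f$.

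**Claim 2.1.** *Suppose that each fixed point is revealing with probability at most $p$, and good with probability at most $q$. Then for every $T$-query algorithm there is an $f$ in the family such that, given $\tilde f$, the algorithm succeeds with probability at most $Tp+q$.*

*Proof.* Fix the algorithm's random choices and run it on $g$. The queries and output of this run do not depend on $f$. Unless one of these queries is revealing, the run on $\tilde f$ is identical, step by step. So success requires that one of at most $T$ fixed points is revealing or that one fixed point is good, which has probability at most $Tp+q$. Now average over the algorithm's random choices, and pick an $f$ on which it does no better than average. $\square$

## 3 Optimization over the unit cube

### 3.1 Convex minimization

**Theorem 3.1.** *Let $\epsilon>0$. For every $T$-query algorithm there are an affine $f:[0,1]^n\to[0,1]$ with minimum $0$ and an absolute $\epsilon$-erroneous oracle for $f$ such that*
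$$\Pr\left[f(x_{\rm out})<\tfrac12-\epsilon\right]\le(2T+1)\,e^{-2\epsilon^2n}.$$

*Proof.* Choose independent uniform signs $s_1,\dots,s_n\in\{-1,1\}$, and let
$$f(x)=\frac12+\frac1n\sum_{i=1}^n s_i\left(x_i-\tfrac12\right),\qquad g(x)=\frac12 .$$
The range of $f$ is exactly $[0,1]$. Comparing Taylor coefficients gives $\cosh u\le e^{u^2/2}$, so for each fixed $x$,
$$\mathbb E\,e^{\pm4\epsilon n(f(x)-1/2)}=\prod_{i=1}^n\cosh\left(4\epsilon\left(x_i-\tfrac12\right)\right)\le e^{2\epsilon^2n}.$$
Markov's inequality at the threshold $e^{4\epsilon^2n}$ gives, for either sign,
$$\Pr\left[\pm\left(f(x)-\tfrac12\right)>\epsilon\right]\le e^{-2\epsilon^2n}.\tag{1}$$
Apply Claim 2.1 with $q=e^{-2\epsilon^2n}$ and $p=2q$. $\square$

Take $\epsilon=n^{-(1-\delta)/2}$ with $0<\delta<1$, and $T\le e^{n^\delta}$. The algorithm then beats additive error $\frac12-\epsilon=\frac12-o(1)$ with probability at most $3e^{-n^\delta}$. This is Theorem 3.1 of [14]. The budget written there as $e^{O(n^\delta)}$ is $e^{n^\delta/48}$ in the proof, whereas here $e^{Cn^\delta}$ works for every $C<2$. Replacing $f$ and $\tilde f$ by $1-f$ and $1-\tilde f$ gives the same additive bound for concave maximization.

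### 3.2 Concave maximization

For relative error we only change the decoy.

**Theorem 3.2.** *Let $0<\epsilon<1$. For every $T$-query algorithm there are an affine $f:[0,1]^n\to[0,1]$ with maximum $1$ and a relative $\epsilon$-erroneous oracle for $f$ such that*
$$\Pr\left[f(x_{\rm out})>\tfrac{1+\epsilon}2\right]\le(2T+1)\,e^{-\epsilon^2n/2}.$$

*Proof.* Use the same random $f$, with $g=(1-\epsilon^2)/2$. The condition $(1-\epsilon)f(x)\le g\le(1+\epsilon)f(x)$ is equivalent to $|f(x)-\frac12|\le\epsilon/2$. By (1) with $\epsilon/2$ in place of $\epsilon$, Claim 2.1 applies with $q=e^{-\epsilon^2n/2}$ and $p=2q$. $\square$

Theorem 3.2 of [14] bounds the success probability by $2/A$ when $T<A=e^{\epsilon^2n/48}$. That statement has content only if $\epsilon<1$ and $A>2$, and then our bound is at most $3A^{-23}\le 2/A$. The oracle also remains valid for any larger error allowance.

The factor $1-\epsilon^2$ corrects a small slip in [14], where the answer $\frac12$ is slightly too large to be legal when $f(x)=\frac{1-\epsilon}2$.

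## 4 Optimization over polytopes

For $b\ge1$, the feasible region is now
$$\mathcal P_b=\Big\{x\in[0,1]^n:\ \sum_i x_i\le b\Big\},$$
and queries are allowed anywhere in $[0,1]^n$. Write $\bar x=\frac1n\sum_i x_i$. Draw $\lfloor b\rfloor$ indices from $[n]$, independently and uniformly, and let $H$ be the set of indices drawn. Define
$$m(x)=\min_{i\in H}x_i .$$
The function $m$ is concave, takes values in $[0,1]$, and equals $1$ at the feasible point $\mathbf 1_H$.

At most half of the coordinates of a fixed $x$ exceed $2\bar x$, and $m(x)>2\bar x$ requires every draw to land on one of them. Hence
$$\Pr[\,m(x)>2\bar x\,]\le2^{-\lfloor b\rfloor}.\tag{2}$$
Since $m\ge0$, there is no lower tail to control. Both theorems follow by hiding $m$ within the error allowed on a known function of $\bar x$.

**Theorem 4.1.** *Let $0<\epsilon\le1$ and $1\le b\le\epsilon n/4$. For every $T$-query algorithm there are a convex $f:[0,1]^n\to\mathbb R_+$ with $\min_{\mathcal P_b}f=0$ and a relative $\epsilon$-erroneous oracle for $f$ such that*
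$$\Pr\left[f(x_{\rm out})<\tfrac12\right]\le(T+1)\,2^{-\lfloor b\rfloor}.$$

*Proof.* Let
$$g(x)=\max\{1,\,4\bar x/\epsilon\},\qquad f=g-m .$$
Then $f$ is convex and nonnegative, and $f(\mathbf 1_H)=0$ because $|H|\le\epsilon n/4$.

Suppose that $m(x)\le2\bar x$. Then $m(x)\le\epsilon g(x)/2$, so $f(x)\ge g(x)/2\ge\frac12$ and $|g(x)-f(x)|=m(x)\le\epsilon f(x)$. Thus $x$ is neither good nor revealing. By (2), Claim 2.1 applies with $p=q=2^{-\lfloor b\rfloor}$. $\square$

**Theorem 4.2.** *Let $0<\epsilon\le1$ and $b\ge1$. For every $T$-query algorithm there are a concave $f:[0,1]^n\to\mathbb R_+$ with $\max_{\mathcal P_b}f\ge1$ and a relative $\epsilon$-erroneous oracle for $f$ such that*
$$\Pr\left[f(x_{\rm out})>\frac{4b}{\epsilon n}\right]\le(T+1)\,2^{-\lfloor b\rfloor}.$$

*Proof.* Let
$$g(x)=2\bar x/\epsilon,\qquad f=g+m .$$
Then $f$ is concave and nonnegative, and $f(\mathbf 1_H)\ge1$.

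Suppose that $m(x)\le2\bar x$. Then $|g(x)-f(x)|=m(x)\le\epsilon g(x)\le\epsilon f(x)$. If $x$ is feasible, we also have $f(x)\le2g(x)\le4b/(\epsilon n)$. Thus $x$ is neither revealing nor good. By (2), Claim 2.1 applies with $p=q=2^{-\lfloor b\rfloor}$. $\square$

In both theorems, multiplying $f$ and its oracle by $\epsilon/4$ puts their values in $[0,1]$ without changing relative errors or approximation ratios. If $T\le2^{b/2}$, the success probability is at most $4\cdot2^{-b/2}$. For fixed $\epsilon$ and large $n$, two choices of $b$ are of interest.

- Take $b=n^{1/2+\delta}$ with $0<\delta<\frac12$, which is the polytope used in [14]. We recover Theorems 4.1 and 4.2 of that paper: minimization admits no finite factor, and maximization admits none better than $O(n^{-1/2+\delta})$. The exponent of the query bound improves from $n^\delta$ to $\Omega(n^{1/2+\delta})$.
- Take $b=3n^\delta$ with $0<\delta<1$. Then $2^{b/2}\ge e^{n^\delta}$, and we obtain the bounds stated in the introduction. Moreover, Theorem 4.1 holds for relative error as small as $12n^{-1+\delta}$.

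**Tightness.** The exponent $-1$ for maximization cannot be improved. The Minkowski–Radon theorem (see [3]) states that the centroid $z$ of a convex body $K\subset\mathbb R^n$ satisfies $y=z+(z-x)/n\in K$ for every $x\in K$. Since $z=(x+ny)/(n+1)$, every nonnegative concave $f$ has $f(z)\ge f(x)/(n+1)$. Returning the centroid is therefore a $\frac1{n+1}$-approximation that uses no queries.

## 5 Optimization over assignments

The main results are now proved. For completeness we include the remaining lower bound of [14], their Theorem 5.2. The instance and argument are theirs, with the tail estimate written out, and we claim no simplification here. The domain is
$$P_{n,k}=\Big\{x\in\mathbb R_+^{n\times k}:\ \sum_{j=1}^k x_{ij}=1\text{ for all }i\Big\}.$$

**Theorem 5.1.** *Let $k\ge2$, $0<\epsilon<1$ and $T<A=e^{\epsilon^2n/(6k)}$. For every $T$-query algorithm there are a linear $f:P_{n,k}\to[0,1]$ with maximum $1$ and a relative $\epsilon$-erroneous oracle for $f$ such that $\Pr[f(x_{\rm out})>\frac{1+\epsilon}k]\le2/A$.*

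*Proof.* We may assume that $A\ge2$. Choose $\pi:[n]\to[k]$ uniformly, and let
$$f(x)=\frac1n\sum_{i=1}^n x_{i,\pi(i)},\qquad g(x)=\frac{1-\epsilon^2}k .$$
As in Theorem 3.2, $x$ is revealing exactly when $f(x)>\frac{1+\epsilon}k$ or $f(x)<\frac{1-\epsilon}k$.

For $t=\pm\epsilon$ and $a\in[0,1]$, convexity in $a$ gives $(1+t)^a\le1+ta$. Therefore
$$\mathbb E\,(1+t)^{nf(x)}\le(1+t/k)^n\le e^{tn/k}.$$
By Markov's inequality at the threshold $(1+t)^{(1+t)n/k}$, the two events have probabilities at most $e^{-\varphi(\epsilon)n/k}$ and $e^{-\varphi(-\epsilon)n/k}$ respectively, where
$$\varphi(t)=(1+t)\ln(1+t)-t=\sum_{j\ge2}\frac{(-t)^j}{j(j-1)} .$$
The series gives $\varphi(\epsilon)\ge\epsilon^2/3$ and $\varphi(-\epsilon)\ge\epsilon^2/2$. So Claim 2.1 applies with $p=A^{-2}+A^{-3}$ and $q=A^{-2}$, and $Tp+q\le A^{-1}+2A^{-2}\le2/A$. $\square$

The instances of Section 4 are piecewise linear, while the corresponding instances in [14] are affine, although the theorems there require only convexity or concavity. For affine functions and feasible queries, Theorem 5.1 in dimension $N=nk$ with $k\approx N^{1/2-\delta}$ retains the factor $O(N^{-1/2+\delta})$.
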